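# A Short Proof, and a Correction, of Doubly Robust Asymptotic Normality with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When one of its two nuisance estimators is inconsistent, a doubly robust estimator inherits a first-order drift from the other. Díaz (2019) proposed a targeted estimator of a survival probability that is designed to remove this drift. The main theorem of that paper states that the estimator is asymptotically normal, with an explicit variance. We show that the theorem is false as printed, and we give a short proof of a corrected version. The proof rests on one derivative identity, which treats treatment, censoring and outcome alike. Under the original hypotheses it yields the claimed linear expansion plus two explicit terms. Both terms are absent when the two nuisance estimators are consistent. Otherwise they are negligible under a two-part stability condition, and counterexamples show that neither part can be deleted.

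## 1 Introduction

Doubly robust estimators of a treatment-specific survival probability combine a fit of the treatment-censoring mechanism with a fit of the outcome hazard. One consistent fit is enough for consistency. It is generally not enough for asymptotic normality when the fits are data-adaptive, because the error of the consistent fit then enters the estimator to first order. Díaz (2019), henceforth [D], addresses this problem with a targeted minimum loss-based estimator (TMLE) that solves three additional score equations. Theorem 2 of [D] gives its limit distribution when both fits converge at rate $o_P(n^{-1/4})$ and at least one limit is correct. All our references to [D] are to the arXiv text.

We give a short proof of this theorem in corrected form. **The printed statement cannot be proved, because it is false.** Its variance formula fails with one time point and one binary covariate, and with a continuous covariate even $n^{1/2}$-consistency can fail. We make three changes:

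1. We add a stability condition on the auxiliary regressions, of a kind that the original proof treats as automatic.
2. We reverse the sign of the censoring terms in the auxiliary covariates.
3. We interchange the conclusions of parts (i) and (ii).

The efficiency assertion needs none of these changes. We also obtain, without any of them, a necessary and sufficient condition for the claimed asymptotic linearity.

The original argument starts from a remainder formula proved elsewhere. It then conditions through the risk sets one time point at a time, in a separate calculation for each type of misspecification. It finishes with a lemma on the linearity of the drift and a theorem on Z-estimators. We instead regard treatment, censoring and failure as steps of a single sequence. The derivative of the estimating function has the same form at every step, so one Taylor expansion gives the drift. Each term of each auxiliary covariate is a ratio of conditional means, so one conditional expectation replaces all the recursions. Asymptotic equicontinuity then completes the proof.

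The estimator and its covariates are due to [D]. Removing a drift by solving extra score equations is an idea of van der Laan (2014), developed by Benkeser et al. (2017) and Díaz and van der Laan (2017). Our last step is the usual one in that literature. The two forms of the estimating function that we use belong to the classical theory of augmented inverse probability weighting (Robins and Rotnitzky, 1992; Hubbard et al., 2000). Xu et al. (2026, equations (12) and (13)) display both in discrete time.

The need for more than rate conditions is known in cross-sectional problems. Dukes et al. (2024) analyze the drift by conditioning jointly on a true and an estimated nuisance function, a device that we borrow. Bonvini et al. (2024) explain through minimax lower bounds why rates alone are insufficient, and they impose smoothness on such joint regressions. L. van der Laan et al. (2024) assume a partial orthogonality condition for calibrated estimators. Our stability condition is a survival analogue of these conditions.

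Section 2 sets up the notation and Section 3 states the derivative identity. Sections 4 and 5 give the representation of the drift and the main theorem. Section 6 contains the counterexamples, and Section 7 discusses the scope of the result. Proofs are in the Supplementary Material.

## 2 Notation

We observe $n$ independent copies of $O=(W,A,R_0,L_1,\dots,R_{K-1},L_K)\sim P_0$. Here $W$ holds baseline covariates and $A$ is a binary treatment. The variables $R_t$ and $L_t$ indicate censoring and observed failure at time $t$. The at-risk indicators are
$$J_0=1,\qquad I_t=J_{t-1}(1-R_{t-1}),\qquad J_t=I_t(1-L_t).$$
The nuisance parameter is $\eta=(g,h)$ with $g=(g_A,g_R)$, where
$$g_A=P(A=1\mid W),\quad g_R(k)=P(R_k=1\mid AJ_k=1,W),\quad h(t)=P(L_t=1\mid AI_t=1,W).$$
We suppress the argument $W$ and put
$$S(t)=\prod_{m=1}^t\{1-h(m)\},\qquad G(t)=\prod_{m=0}^{t-1}\{1-g_R(m)\}.$$
On a nuisance parameter, the subscript $0$ marks the true value. A tilde marks the final estimator, and the subscript $1$ marks its limit. For a fixed time $\tau$, the target is $\theta_0=E_0\{S_0(\tau)\}$. Under the identification assumptions of [D], this is the probability of surviving beyond $\tau$ under treatment.

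Number the steps of a subject's history by $j=0,\dots,2\tau$, as in the following table, and let $N_{-1}=1$.

| Step | $j$ | $N_j$ | $p(j)$ |
|---|---|---|---|
| treatment | $0$ | $A$ | $g_A$ |
| censoring at time $k$, $0\le k<\tau$ | $2k+1$ | $AI_{k+1}$ | $1-g_R(k)$ |
| outcome at time $t$, $1\le t\le\tau$ | $2t$ | $AJ_t$ | $1-h(t)$ |

Thus $N_j$ indicates that the subject has passed step $j$, and $p(j)=P(N_j=1\mid N_{j-1}=1,W)$. The residual $r_j(\eta)=N_j-p(j)N_{j-1}$ satisfies
$$E_0\{r_j(\eta)\mid W\}=-E_0(N_j\mid W)\left\{\frac{p(j)}{p_0(j)}-1\right\}.\tag{1}$$
Let $\mathcal G$ be the set of treatment and censoring steps, and let $\mathcal L$ be the set of outcome steps. We write $b\sim c$ if one of $b,c$ is in $\mathcal G$ and the other is a *later* step in $\mathcal L$.

The empirical measure is $\mathbb P_n$, and $\|\cdot\|$ is the $L_2(P_0)$ norm. Estimated functions are held fixed inside $P_0$, $E_0$ and $\|\cdot\|$.

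The argument of [D] divides by true and fitted probabilities and applies Lipschitz bounds to the ratios. We make the underlying boundedness convention explicit. For some $\epsilon>0$, all $p_0(j)$ and $p_1(j)$ lie in $[\epsilon,1]$. With probability tending to one, so do the fitted $p(j)$ and the fitted probabilities of Section 4, and the other fitted regressions are bounded by $1/\epsilon$.

## 3 Double robustness and the drift term

Define
$$w_j=\frac{S(\tau)}{p(0)\cdots p(j)},\qquad \xi_j(\eta)=w_j\,r_j(\eta),\qquad \phi_\eta=S(\tau)+\sum_{j\in\mathcal L}\xi_j(\eta).\tag{2}$$
Then $D_{\eta,\theta}=\phi_\eta-\theta$ is the estimating function of [D], and $D_{\eta_0,\theta_0}$ is the efficient influence function. The drift term is $\beta(\eta)=P_0\phi_\eta-\theta_0$. The next lemma contains all the algebra of $\phi_\eta$ that we need.

**Lemma 1.** *For every $\eta$ and every step $c$, pointwise in $O$,*
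$$\phi_\eta=\frac{N_{2\tau}}{g_AG(\tau)}-\sum_{j\in\mathcal G}\xi_j(\eta),\tag{3}$$
$$p(c)\,\frac{\partial\phi_\eta}{\partial p(c)}=-\sum_{b\sim c}\xi_b(\eta).\tag{4}$$

Our first two conditions are the rate and entropy hypotheses of [D].

**C1 (Doubly robust rate).** For all $j$, $\|\tilde p(j)-p_1(j)\|=o_P(n^{-1/4})$. Moreover, $g_1=g_0$ or $h_1=h_0$.

**C2 (Donsker).** With probability tending to one, the functions $\tilde p(j)$ and the fitted covariates $\hat H_j$ of Section 4 belong to a fixed $P_0$-Donsker class.

Condition C2 is the form in which [D] uses its Donsker hypothesis. The printed hypothesis is that an entire $L_2$ ball around $\eta_1$ is Donsker, and this implies C2. Indeed, for some $a>0$ the first coordinate of the ball contains $(1-a)g_{A,1}+af$ for every measurable $f(W)$ with values in $[0,1]$. Every uniformly bounded class of functions of $W$ is then Donsker.

From now on $\xi_j$ means $\xi_j(\eta_1)$, and
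$$\delta_j=\tilde p(j)/p_1(j)-1 .$$
To treat all cases at once, let $\mathcal C=\mathcal G$ if only $g_1$ is correct, $\mathcal C=\mathcal L$ if only $h_1$ is correct, and $\mathcal C=\emptyset$ if both are correct. By this definition and (1),
$$p_1(c)=p_0(c)\ \text{ if }c\in\mathcal C,\qquad\quad E_0(\xi_b\mid W)=0\ \text{ if }c\notin\mathcal C\text{ and }b\sim c.\tag{5}$$

## 4 Representation of the drift term by scores

Each step $b$ has a scalar *index* $X_b$, given by
$$X_0=S_1(\tau),\qquad X_{2k+1}=\frac{S_1(\tau)}{S_1(k)},\qquad X_{2t}=\frac1{g_{A,1}G_1(t)}\quad(t\ge1).$$
The auxiliary parameter $\lambda_0$ consists of the univariate regressions
$$e_b=E_0(\xi_b/X_b\mid N_{b-1}=1,X_b),\quad \Pi_b(j)=P_0(N_j=1\mid A=1,X_b),\quad q=P_0(A=1\mid X_0).$$
The covariate for step $c$ is $H_c=\sum_{b\sim c}H_{bc}$, where
$$H_{bc}=X_b\,e_b\times\begin{cases}\Pi_b(b-1),&c=0,\\[1mm] \Pi_b(b-1)\big/\{p_1(c)\,\Pi_b(c-1)\},&b,c\ge1,\\[1mm] 1\big/\{p_1(c)\,q\,\Pi_0(c-1)\},&b=0.\end{cases}\tag{6}$$
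By (5), $e_b=0$ whenever $c\notin\mathcal C$ and $b\sim c$. Hence
$$H_c=0\quad\text{for }c\notin\mathcal C.\tag{7}$$

These are the covariates of [D] in compact notation. In the symbols of that paper,
$$e_0=e_{A,0},\qquad e_{2k+1}=-e_{R,0}(k),\qquad e_{2t}=-e_{L,0}(t).$$
The probabilities $\Pi_{2t}(j)$ and $\Pi_{2k+1}(j)$ appear there factored over time, as products $U_{t,0}V_{t,0}$ and $D_{k,0}B_{k,0}$. Then $-H_0$, $H_{2k+1}$ and $H_{2t}$ are the covariates $H_A$, $H_R(k)$ and $H_L(t)$, with two qualifications.

* The summands in which $b$ or $c$ is a censoring step have the opposite sign in [D]. There $G_0-\hat G$ is expanded with factors $g_{R,0}-\hat g_R$, whereas telescoping gives $\hat g_R-g_{R,0}$.
* In the summand with $b=0$ and $c=2t$, [D] conditions $e_0$ on the index $\sum_{s=1}^\tau S_1(s)$, and $\Pi_0(c-1)$ on the index $S_1(\tau)/S_1(t)$. Our theorems and proofs apply to either choice of indices.

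Let $\hat\lambda$ be an estimator of $\lambda_0$. Let $\hat H_{bc}$ and $\hat H_c$ result from substituting $(\tilde\eta,\hat\lambda)$ for $(\eta_1,\lambda_0)$ in (6). Let $\hat\lambda_0$ denote the population regressions obtained by conditioning on the estimated indices. The remaining hypothesis of [D] concerns the smoother.

**C3 (Rate of the smoother).** $\|\hat\lambda-\hat\lambda_0\|=o_P(n^{-1/4})$.

In [D] this rate is imposed on each factor of $\Pi_b(j)$, which implies it for the product.

We now state the added condition. Let $\mathcal S_{bc}\subset\sigma(W)$ be the $\sigma$-field generated by $\delta_c$ and the indices that occur in $H_{bc}$. These always include $X_b$.

**C4 (Stability).** Let $c\in\mathcal C$ and $b\sim c$, and let $m$ be any regression that occurs in $H_{bc}$. Write $\hat m_0$ for the same regression given its estimated index, and $\bar m$ for the same regression given $\mathcal S_{bc}$. Then
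$$\text{(a)}\quad\|\hat m_0-m\|=o_P(1),\qquad\qquad\text{(b)}\quad\|\hat m_0-\bar m\|=o_P(n^{-1/4}).$$

Bounds of this kind are used in [D] without being assumed. The proof of its Lemma 1 takes $\|\hat m_0-m\|$ to be of the order of the error in the index. The proof of its Theorem 1 takes the at-risk regressions to move by $O_P(\|\delta_c\|)$ when $\delta_c$, there called $M_0$, joins the conditioning variables.

**Theorem 1 (Representation of the drift term).** *Under C1,*
$$\beta(\tilde\eta)=\sum_{c\in\mathcal C}P_0\{\hat H_c\,r_c(\tilde\eta)\}+\rho_n+o_P(n^{-1/2}),$$
*where*
$$\rho_n=\sum_{c\in\mathcal C}\sum_{b\sim c}P_0\{(N_c\hat H_{bc}-\xi_b)\,\delta_c\}.$$
*If C3 and C4(b) also hold, then $\rho_n=o_P(n^{-1/2})$.*

**Remark 1 (A sufficient condition for C4).** Smoothness of the type used by Bonvini et al. (2024) implies C4. Suppose that all regressions in $H_{bc}$ use the index $X_b$, and that its estimate satisfies $\|\hat X_b-X_b\|=o_P(n^{-1/4})$. Suppose also that each regression, when computed given $(X_b,\hat X_b,\delta_c)$, equals $F_n(X_b,\hat X_b,\delta_c)$, where $F_n$ is Lipschitz on $\mathbb R^3$ with a fixed constant.

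On the relevant risk set, each of $m$, $\hat m_0$ and $\bar m$ is the $L_2$ projection of this variable onto a space that contains $F_n(X_b,X_b,0)$ or $F_n(\hat X_b,\hat X_b,0)$. For functions of $W$, the norm on a risk set is equivalent to $\|\cdot\|$. All three projections are therefore within $O(\|\hat X_b-X_b\|+\|\delta_c\|)$ of the same variable, and C4 follows from C1. In particular, the smoothness requirement is met whenever the regressions given all of $W$ are Lipschitz functions of $X_b$.

## 5 Asymptotic distribution of the drift-corrected TMLE

In our notation, the algorithm of [D] has four steps.

1. Fit initial estimators $\hat\eta$ and $\hat\lambda$.
2. Compute the covariates $\hat H_j$ and the weights $w_j$ from the current fits.
3. Run three logistic regressions of $N_j$ on $\hat H_j$, with offset $\operatorname{logit}\hat p(j)$, among records with $N_{j-1}=1$. The first uses the treatment step and the second pools the censoring steps. The third pools the outcome steps and has $w_j$ as an additional covariate.
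4. Update $\hat\eta$ and repeat steps 2 and 3 until convergence. With $\tilde\eta$ the final fit, return $\hat\theta_{\rm dr}=\mathbb P_n\tilde S(\tau)$.

As in [D], we take the iteration to have converged. The score equations of step 3 then give
$$\hat\theta_{\rm dr}=\mathbb P_n\phi_{\tilde\eta},\qquad \sum_{c\in\mathcal G}\mathbb P_n\{\hat H_cr_c(\tilde\eta)\}=0,\qquad \sum_{c\in\mathcal L}\mathbb P_n\{\hat H_cr_c(\tilde\eta)\}=0.\tag{8}$$
We use nothing else about the algorithm. Errors of order $o_P(n^{-1/2})$ in (8), such as those due to a stopping tolerance, are allowed.

Define
$$D_A=H_0r_0(\eta_1),\qquad D_R=\sum_{k=0}^{\tau-1}H_{2k+1}r_{2k+1}(\eta_1),\qquad D_L=\sum_{t=1}^\tau H_{2t}r_{2t}(\eta_1),$$
and put
$$\mathrm{IF}=D_{\eta_1,\theta_0}-D_A-D_R-D_L,\qquad \kappa_n=\sum_{c\in\mathcal C}\mathbb P_n\{(H_c-\hat H_c)\,r_c(\eta_1)\}.$$

**Theorem 2 (Asymptotic distribution of $\hat\theta_{\rm dr}$).** *Under C1 and C2,*
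$$\hat\theta_{\rm dr}-\theta_0=\mathbb P_n\mathrm{IF}+\kappa_n+\rho_n+o_P(n^{-1/2}).\tag{9}$$
*If C3 and C4 also hold, then $\kappa_n$ and $\rho_n$ are $o_P(n^{-1/2})$, and*
$$n^{1/2}(\hat\theta_{\rm dr}-\theta_0)\rightsquigarrow N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}\{\mathrm{IF}(O)\}.$$
*In addition:*

*(i) if $g_1=g_0$, then $D_L=0$;*

*(ii) if $h_1=h_0$, then $D_A=D_R=0$.*

*If $\eta_1=\eta_0$, then $\mathrm{IF}=D_{\eta_0,\theta_0}$, and $\hat\theta_{\rm dr}$ is efficient under C1 and C2 alone.*

The proof subtracts from $\phi_{\tilde\eta}$ the scores of the steps in $\mathcal C$. By (8), this leaves the empirical mean unchanged. By Theorem 1, it removes the drift from the population mean, up to $\rho_n$.

**Remark 2 (The estimator exactly as printed).** The proof of (9) uses the form of the covariates only through their boundedness and (7). It therefore applies equally with the signs printed in [D]. With either choice of signs, and under the original hypotheses, $\hat\theta_{\rm dr}$ is asymptotically linear with influence function $\mathrm{IF}$ if and only if $\kappa_n+\rho_n=o_P(n^{-1/2})$.

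## 6 Counterexamples to the printed statement

All three examples have $\tau=1$, $g_1=g_0$ and $p_0(1)=p_0(2)=1/2$, so that $\theta_0=1/2$. Whichever function of $W$ we condition on, $e_0=e_1=0$, $\Pi_2(0)=1$ and $\Pi_2(1)=1/2$. Thus
$$H_0=X_2e_2/2,\qquad H_1=X_2e_2,\qquad H_2=0.$$
We take $\hat\lambda=\hat\lambda_0$, except for $\hat e_2$ in Example 3. In particular $\hat H_2=0$.

Given $\hat p(0)$ and $\hat p(1)$, put $\hat X_2=1/\{\hat p(0)\hat p(1)\}$ and use the initial outcome fit
$$\hat p(2)=p_1(2)+a_n,\qquad a_n=\frac{\mathbb P_n\{\hat X_2r_2(\eta_1)\}}{\mathbb P_n(\hat X_2N_1)}.$$
This fit solves the score equation for the covariate $w_2=\hat X_2$. In each example the other score equations also hold at the initial fit. Since the logistic log-likelihood is concave, the algorithm makes no update. Hence $\tilde\eta=\hat\eta$ and $\hat\theta_{\rm dr}=\mathbb P_np_1(2)+a_n$.

**Example 1 (Without C4(a), the variance is wrong).** Let $W=\pm1$ with equal probabilities, $p_0(0)=1/2$ and $p_1(2)=1/2+W/4$. Let $\hat p(0)$ and $\hat p(1)$ be the empirical proportions within the two strata of $W$. With probability tending to one, every function $f(W)$ satisfies
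$$\mathbb P_n\{fr_0(\hat\eta)\}=\mathbb P_n\{fr_1(\hat\eta)\}=0,\qquad \mathbb P_n(f\hat X_2N_1)=\mathbb P_nf.$$
So all score equations hold, $a_n=O_P(n^{-1/2})$, and
$$\hat\theta_{\rm dr}-\theta_0=\mathbb P_n\{\hat X_2(N_2-N_1/2)\}=\mathbb P_n\{X_2(N_2-N_1/2)\}+o_P(n^{-1/2}).\tag{10}$$
Since $X_2=4$ and $E_0N_1=1/4$, the asymptotic variance is $1$.

Conditions C1–C3 hold. Because $W$ is binary, so does the Donsker hypothesis of [D] read literally. But $X_2$ is constant, so $e_2=-E_0W/4=0$. With either choice of signs,
$$\mathrm{IF}=D_{\eta_1,\theta_0}=4(N_2-N_1/2)-W(N_1-1/4),$$
which has variance $19/16$. The printed theorem is therefore false. The mechanism is the familiar variance reduction from estimating a propensity score (Hirano et al., 2003).

Condition C4(b) holds in this example. For each of $\hat X_2$, $\delta_0$ and $\delta_1$, the difference between the two strata, multiplied by $n^{1/2}$, has a nondegenerate normal limit. Each of them thus determines $W$ with probability tending to one, and then $\hat m_0=\bar m$.

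**Example 2 (The censoring sign and part (i)).** In Example 1, change $p_0(0)$ to $1/2+W/4$. Now $X_2$ determines $W$, conditions C1–C4 all hold, and $e_2=-W/4$. Thus $D_A$ and $D_R$ are nonzero although $g_1=g_0$, contrary to part (i) as printed in [D].

Equation (10) remains valid, so Theorem 2 gives $\mathrm{IF}=X_2(N_2-N_1/2)$. With the printed sign of $D_R$, the estimator is the same, but the claimed influence function is $\mathrm{IF}+2H_1r_1(\eta_1)$. These two terms are orthogonal, so the printed variance is strictly too large.

**Example 3 (Without C4(b), $n^{1/2}$-consistency fails).** Let $W=(Y,Z)$, where $Y$ is uniform on $[0,2\pi)$ and $Z$ is an independent uniform sign. Put $\alpha=n^{-1/3}$ and $Y'=Y+\alpha Z \bmod 2\pi$. Then $Y'$ is also uniform and independent of $Z$. Take
$$p_0(0)=\frac1{3+\sin Y},\qquad p_1(2)=\frac12+\frac{Z(3+\sin Y)\cos Y}{16},$$
$$\hat p(0)=\frac1{3+\sin Y'},\qquad \hat p(1)=\frac12 .$$
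Then $E_0\{r_2(\eta_1)\mid W\}=-Z\cos(Y)/32$, and so
$$E_0\{r_2(\eta_1)\mid Y\}=0,\qquad E_0\{r_2(\eta_1)\mid Y'\}=-\frac{\sin\alpha\,\sin Y'}{32}.$$
Hence $e_2=0$, and the same regression given $\hat X_2=2(3+\sin Y')$ is $O(\alpha)$ uniformly. We set $\hat e_2$ equal to its true value $0$. Conditions C3 and C4(a) hold. All $\hat H_c$ vanish, so their score equations hold trivially.

Now $P_0\{\hat X_2r_2(\eta_1)\}=-\sin(\alpha)/32$ and $P_0(\hat X_2N_1)\to1$. Chebyshev's inequality gives $a_n=-\alpha/32+o_P(\alpha)$, so C1 holds. Condition C2 holds because the fits lie in Lipschitz families indexed by a bounded real parameter. Nevertheless, since $\mathbb P_np_1(2)=\theta_0+O_P(n^{-1/2})$,
$$n^{1/3}(\hat\theta_{\rm dr}-\theta_0)\to-1/32\quad\text{in probability}.$$

This example also locates a gap in the original proof. That proof sets
$$\sum_tE_0\left[\frac{AI_t}{\hat g_A\hat G(t)}\{\hat e_{L,0}(t)-e_{L,0}(t)\}\right]$$
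equal to zero by iterated expectation. Here the quantity equals $\sin(\alpha)/32$.

## 7 Discussion

The two extra terms in (9) have different sources. The term $\kappa_n$ appears because a regression on an estimated index need not converge to the regression on the limiting index, and it can change the variance. The term $\rho_n$ is the part of the drift that the univariate regressions do not capture, and it can change the rate.

Neither half of C4 can be deleted from Theorem 2. We do not claim that C4 is necessary in every instance; the exact criterion is the one in Remark 2. We have also not treated the cross-fitted estimator, which is the subject of a separate theorem in [D].

## Supplementary Material

Throughout, we work on the event, of probability tending to one, on which the bounds of Section 2 hold.

### Theorem 1

*Proof.* We first check that $P_0\phi_{\eta_1}=\theta_0$. If $h_1=h_0$, this follows from (1) and (2). If $g_1=g_0$, it follows from (1), (3) and $E_0(N_{2\tau}\mid W)=g_{A,0}G_0(\tau)S_0(\tau)$.

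As a function of $(p(0),\dots,p(2\tau))\in[\epsilon,1]^{2\tau+1}$, the variable $\phi_\eta$ has second derivatives bounded uniformly in $O$. Taylor's formula and (4) give
$$\phi_{\tilde\eta}=\phi_{\eta_1}-\sum_c\sum_{b\sim c}\xi_b\delta_c+O\Big(\sum_c\delta_c^2\Big).$$
Take expectations. The terms with $c\notin\mathcal C$ vanish by (5), and C1 bounds the remainder. Thus
$$\beta(\tilde\eta)=-\sum_{c\in\mathcal C}\sum_{b\sim c}P_0(\xi_b\delta_c)+o_P(n^{-1/2}).$$
For $c\in\mathcal C$, equations (1) and (5) give $P_0\{\hat H_cr_c(\tilde\eta)\}=-P_0(N_c\hat H_c\delta_c)$. The first assertion follows.

For the second assertion, fix $c\in\mathcal C$ and $b\sim c$. Write $\mathcal S=\mathcal S_{bc}$ and $\pi(j)=E_0(N_j\mid\mathcal S)$. Let $\bar H$ be (6) with every regression computed given $\mathcal S$. The indicators $N_j$ decrease in $j$, the variable $\xi_b$ vanishes when $N_{b-1}=0$, and $X_b$ is $\mathcal S$-measurable. Therefore
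$$\bar q=\pi(0),\qquad \bar\Pi_b(j)=\frac{\pi(j)}{\pi(0)},\qquad X_b\bar e_b=\frac{E_0(\xi_b\mid\mathcal S)}{\pi(b-1)}.$$
Substituting in (6) and using $p_1(c)=p_0(c)$ gives
$$\bar H=\frac{E_0(\xi_b\mid\mathcal S)}{\pi(0)}\quad\text{if }c=0,\qquad\qquad \bar H=\frac{E_0(\xi_b\mid\mathcal S)}{p_0(c)\,\pi(c-1)}\quad\text{if }c\ge1.$$
We have $E_0(N_0\mid\mathcal S)=\pi(0)$, and conditioning first on $W$ gives $E_0\{N_c/p_0(c)\mid\mathcal S\}=\pi(c-1)$. In both cases, then,
$$E_0(N_c\bar H-\xi_b\mid\mathcal S)=0.$$
Since $\delta_c$ is $\mathcal S$-measurable, the $(b,c)$ summand of $\rho_n$ equals $P_0\{N_c(\hat H_{bc}-\bar H)\delta_c\}$. By the Cauchy–Schwarz inequality, its absolute value is at most $\|\hat H_{bc}-\bar H\|\,\|\delta_c\|$.

Formula (6) is Lipschitz in the step probabilities and the regressions. Summing over the regressions $m$ in $H_{bc}$, with estimators $\hat m$, we obtain
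$$\|\hat H_{bc}-\bar H\|=O\Big(\sum_j\|\delta_j\|+\sum_m\big\{\|\hat m-\hat m_0\|+\|\hat m_0-\bar m\|\big\}\Big).\tag{11}$$
This is $o_P(n^{-1/4})$ by C1, C3 and C4(b). As $\|\delta_c\|=o_P(n^{-1/4})$, each summand of $\rho_n$ is $o_P(n^{-1/2})$. ∎

### Theorem 2

We use two standard results. First, a Lipschitz transformation of finitely many uniformly bounded Donsker classes is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.6). Second, if $\hat f$ lies in a fixed Donsker class with probability tending to one and $\|\hat f\|=o_P(1)$, then
$$(\mathbb P_n-P_0)\hat f=o_P(n^{-1/2})\tag{12}$$
(van der Vaart, 1998, Lemma 19.24). Both functions to which we apply (12) are Lipschitz transformations of the $\tilde p(j)$, the $\hat H_j$ and fixed bounded functions. The Donsker requirement therefore follows from C2.

*Proof.* Put
$$f_\eta=\phi_\eta-\sum_{c\in\mathcal C}\hat H_c\,r_c(\eta),$$
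where $\hat H_c$ is held fixed as $\eta$ varies. By (8) and Theorem 1, respectively,
$$\mathbb P_nf_{\tilde\eta}=\hat\theta_{\rm dr}+o_P(n^{-1/2}),\qquad P_0f_{\tilde\eta}=\theta_0+\rho_n+o_P(n^{-1/2}).$$
By (1) and (5), $P_0f_{\eta_1}=P_0\phi_{\eta_1}=\theta_0$. By C1, $\|f_{\tilde\eta}-f_{\eta_1}\|=o_P(1)$. Applying (12) to $f_{\tilde\eta}-f_{\eta_1}$ yields
$$\hat\theta_{\rm dr}=\mathbb P_nf_{\eta_1}+\rho_n+o_P(n^{-1/2}).$$
By (7), $\mathbb P_nf_{\eta_1}=\theta_0+\mathbb P_n\mathrm{IF}+\kappa_n$. This proves (9).

Now assume C3 and C4. Theorem 1 gives $\rho_n=o_P(n^{-1/2})$. Let $c\in\mathcal C$. The bound (11) also holds with $(H_{bc},m)$ in place of $(\bar H,\bar m)$, so C1, C3 and C4(a) give $\|\hat H_c-H_c\|=o_P(1)$. The function $(H_c-\hat H_c)r_c(\eta_1)$ has $P_0$-mean zero by (1) and (5). Hence (12) gives $\kappa_n=o_P(n^{-1/2})$. Since $\mathrm{IF}$ is bounded and has mean zero, the normal limit follows from (9) and the central limit theorem.

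Parts (i) and (ii) are instances of (7). If $\eta_1=\eta_0$, then $\mathcal C=\emptyset$. In that case $\kappa_n=\rho_n=0$ and $\mathrm{IF}=D_{\eta_0,\theta_0}$, so (9) gives efficiency. ∎

### Other results

*Proof of Lemma 1.* Put $w_{-1}=S(\tau)$. Since $w_jp(j)=w_{j-1}$, we have $\xi_j(\eta)=w_jN_j-w_{j-1}N_{j-1}$. The sum over all steps telescopes to $N_{2\tau}/\{g_AG(\tau)\}-S(\tau)$, which proves (3).

After cancellation,
$$w_b=\prod_{j\in\mathcal L,\ j>b}p(j)\Big/\prod_{j\in\mathcal G,\ j\le b}p(j).$$
If $c\in\mathcal G$, use the form (2) of $\phi_\eta$. Its only terms involving $p(c)$ are the $\xi_b(\eta)$ with $b\sim c$, and each is proportional to $1/p(c)$. If $c\in\mathcal L$, use the form (3). Its only terms involving $p(c)$ are the $-\xi_b(\eta)$ with $b\sim c$, and each is proportional to $p(c)$. Differentiation gives (4) in both cases. ∎

## References

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika* 104, 863–880.

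Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Díaz, I. (2019). Statistical inference for data-adaptive doubly robust estimators with survival outcomes. *Statistics in Medicine* 38, 2735–2748. arXiv:1709.00401.

Díaz, I. and van der Laan, M. J. (2017). Doubly robust inference for targeted minimum loss-based estimation in randomized trials with missing outcome data. *Statistics in Medicine* 36, 3807–3819.

Dukes, O., Vansteelandt, S. and Whitney, D. (2024). On doubly robust inference for double machine learning in semiparametric regression. *Journal of Machine Learning Research* 25. arXiv:2107.06124.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71, 1161–1189.

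Hubbard, A. E., van der Laan, M. J. and Robins, J. M. (2000). Nonparametric locally efficient estimation of the treatment specific survival distribution with right censored data and covariates in observational studies. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*. Springer.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Laan, M. J. (2014). Targeted estimation of nuisance parameters to obtain valid statistical inference. *International Journal of Biostatistics* 10, 29–57.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

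Xu, W., Zhang, Y., Gerhard, T. and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.
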